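\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sinc}{sinc}

\title{The Borel Distribution: Sharp Bounds for the Jumps of Stein Operators with Polynomial Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
The Stein operator of Daly and Shneer for the Borel distribution has jumps which are themselves Borel distributed. We determine how much lighter the jumps can be made, among operators whose coefficients are polynomials of bounded degree in the state. For the Borel mass function $q$ with parameter $0<\lambda<1$, upward jumps of size $i$ can be given weight $O(q(i)e^{-i^\beta})$ if and only if $\beta<1/2$, and the exact boundary is given by Carleman's condition. Every $\beta<1/2$ is attained by the generator of a Markov chain with quadratic rates, while no $\beta>0$ is attained with affine rates. The Carleman boundary also holds for the number of customers served in a busy period of a stable M/G/1 queue, if the service time has all exponential moments and the operator has bounded downward jumps, or if the service time is gamma with irrational shape.
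\vspace{12pt}

\section{Introduction}

Let $0<\lambda<1$, and let $Z$ count the individuals who ever live in a Galton--Watson process with one ancestor and Poisson offspring of mean $\lambda$. Then $Z$ has the Borel distribution, $Z\sim\mbox{Borel}(\lambda)$, with mass function
\begin{equation}\label{eq:mass}
q(i)=\frac{e^{-\lambda i}(\lambda i)^{i-1}}{i!}\sim\frac{\rho^{-i}i^{-3/2}}{\lambda\sqrt{2\pi}}\,,\qquad\mbox{where }\rho=\frac{e^{\lambda-1}}{\lambda}>1\,,
\end{equation}
on $\mathbb{N}=\{1,2,\ldots\}$. This is also the law of the number of services in a busy period of an M/D/1 queue with load $\lambda$.

Daly and Shneer \cite{daly19} introduced Stein's method for Borel approximation. Up to a factor $1-\lambda$, their Stein operator is
\begin{equation}\label{eq:ds}
\mathcal{A}_0f(k)=(k-1)f(k)-\lambda k\sum_{i=1}^\infty q(i)f(k+i)\,.
\end{equation}
Its coefficients are affine in $k$, which is what makes it suitable for size-bias couplings. Its jumps, however, have the target distribution, and so $Z$ itself appears in the resulting error bound. In their Remark 2.5, Daly and Shneer report that they could find no tractable Stein equation without this feature, and that the generating function techniques of \cite{upadhye17} do not supply one.

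In this note we find how far (\ref{eq:ds}) can be improved in this respect. We consider all operators
\begin{equation}\label{eq:op}
\mathcal{A}f(k)=\sum_{j=0}^dk^j\sum_{i\in\mathbb{Z}}\mu_j(i)f(k+i)\,,
\end{equation}
where the degree $d$ is finite but arbitrary, and the kernels $\mu_j$ are real, absolutely summable and not all zero. This class contains (\ref{eq:ds}), the usual Poisson, binomial and negative binomial operators, and the compound Poisson operator of \cite{bcl92} when the mean is finite. It also contains the generators of Markov chains with polynomial rates, as used in the approach of Barbour \cite{barbour88}. We will show that, for $\beta>0$, the Borel distribution has a Stein operator (\ref{eq:op}) with
\begin{equation}\label{eq:beta}
|\mu_j(i)|\leq Cq(i)e^{-i^\beta}\,,\qquad i\geq1,\quad0\leq j\leq d\,,
\end{equation}
for some constant $C$, if and only if $\beta<1/2$. Thus the exponential decay rate of the jumps in (\ref{eq:ds}) cannot be improved by raising the degree, by cancellation between signed kernels, or by adding downward jumps. A stretched exponential factor can be gained, and we determine how large it may be.

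The closest earlier results concern operators of finite order. Gaunt, Mijoule and Swan \cite{gaunt20} rule out certain low-order operators for products of normal random variables. Azmoodeh, Gasbarra and Gaunt \cite{azmoodeh22} show that a continuous distribution has a differential Stein operator with polynomial coefficients exactly when its characteristic function is holonomic, that is, solves a linear differential equation with polynomial coefficients. The sequence $i^{i-1}/i!$ is not holonomic, by results of Gerhold \cite{gerhold04} and of Flajolet, Gerhold and Salvy \cite{flajolet05}. In our terms, this says that the kernels in (\ref{eq:op}) cannot all be finitely supported. It places no restriction on kernels of infinite support, and we know of no earlier lower bound for these. The exponent $1/2$ in our results has the same source as in Carleson's uniqueness theorem \cite{carleson52} for power series vanishing to infinite order at a boundary point.

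Our starting point is that the generating function of $Z$ has a second branch, which meets it at $\rho$. In Section \ref{sec:lower} we show that a Stein identity with light kernels must hold for this branch too, and derive a contradiction. Section \ref{sec:upper} gives matching examples of degree one, whose Stein equations have solutions essentially no larger than those for (\ref{eq:ds}). In Section \ref{sec:markov} we turn to generators, where positivity changes the answer: with affine rates the tail of the jumps in (\ref{eq:ds}) has the optimal order, and with quadratic rates every $\beta<1/2$ is possible. Section \ref{sec:q} treats M/G/1 queues.

\section{A lower bound for Borel Stein operators}\label{sec:lower}

The aim of this section is Theorem \ref{thm:lower}. Here and later, $c$ and $C$ denote positive constants whose values may change, $\ii$ is the imaginary unit, and $\theta$ is the differential operator $s\frac{d}{ds}$.

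With Section \ref{sec:q} in mind, we begin with any $\mathbb{N}$-valued random variable $W$ whose probability generating function $G$ has radius of convergence $\rho\in(1,\infty)$ and satisfies
\begin{equation}\label{eq:sqrt}
G(s)=U(s)-V(s)\sqrt{z}\,,\qquad z=1-s/\rho\,,
\end{equation}
for $s<\rho$ close to $\rho$, where $U$ and $V$ are real analytic at $\rho$. We call $\widehat{G}=U+V\sqrt{z}$ the second branch of $G$.

We say that $\mathcal{A}$ is a \emph{Stein operator} for $W$ if it has the form (\ref{eq:op}) and $\mathbb{E}[\mathcal{A}\mathbf{1}_{\{n\}}(W)]=0$ for all sufficiently large $n$. We ask for no more than this so that our lower bound is unaffected by any boundary conditions on the test functions. The operators we construct will satisfy $\mathbb{E}[\mathcal{A}f(W)]=0$ for all bounded $f$.

We measure the upward jumps of $\mathcal{A}$ by the tilted moments
\[
m_n(\mathcal{A})=1+\sum_{i=1}^\infty i^n\rho^i\sum_{j=0}^d|\mu_j(i)|\,,\qquad n\geq0\,,
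\]
and say that $\mathcal{A}$ satisfies \emph{Carleman's condition} if these are all finite and
\[
\sum_{n=1}^\infty m_n(\mathcal{A})^{-1/(2n)}=\infty\,.
\]
Carleman's theorem states that a finite measure on $[0,\infty)$ whose moments satisfy this condition is the only measure on $[0,\infty)$ with those moments; see Chapter 4 of \cite{schmudgen17}.

Let $M_j(s)=\sum_{i\in\mathbb{Z}}\mu_j(i)s^i$. If $m_0(\mathcal{A})<\infty$, these functions are analytic for $1<|s|<\rho$, and multiplying series gives
\begin{equation}\label{eq:ode}
\sum_{j=0}^dM_j(s)\theta^jG(s)=R(s)\,,\qquad\mbox{where }R(s)=\sum_{n\in\mathbb{Z}}\mathbb{E}[\mathcal{A}\mathbf{1}_{\{n\}}(W)]s^n\,.
\end{equation}
For a Stein operator, $R$ contains only finitely many positive powers of $s$, and so is analytic for $|s|>1$.

The functions $M_j$ need not extend beyond $|s|=\rho$, so we cannot pass from $G$ to $\widehat{G}$ by continuing (\ref{eq:ode}) around $\rho$. Our first lemma shows that Carleman's condition can take the place of this continuation.

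\begin{lemma}\label{lem:transfer}
If a Stein operator for $W$ satisfies Carleman's condition, then
\begin{equation}\label{eq:ode2}
\sum_{j=0}^dM_j(s)\theta^j\widehat{G}(s)=R(s)
\end{equation}
for all $s<\rho$ sufficiently close to $\rho$.
\end{lemma}
\begin{proof}
Write $m_n=m_n(\mathcal{A})$. For $j\leq d$ we have $z^d\theta^j(V\sqrt{z})=V_j\sqrt{z}$, with $V_j$ real analytic at $\rho$. Hence (\ref{eq:ode}) says that $P=Q\sqrt{z}$, where
\[
P=z^d\left(\sum_{j=0}^dM_j\theta^jU-R\right)\qquad\mbox{and}\qquad Q=\sum_{j=0}^dM_jV_j\,,
\]
while (\ref{eq:ode2}) says that $P=-Q\sqrt{z}$. It is therefore enough to prove that $Q=0$.

Since all the $m_n$ are finite, $P$ and $Q$ are infinitely differentiable from the left at $\rho$. If $Q$ had a first non-zero derivative there, of order $n$, then $P$ would be asymptotic to a non-zero multiple of $z^{n+1/2}$, contradicting Taylor's theorem. So all derivatives of $Q$ vanish at $\rho$.

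Choose $r>0$ so small that the functions $V_j$ and $\sum_{i\leq0}\mu_j(i)s^i$ are analytic for $|s-\rho|<4r<\rho-1$, and put $s=\rho-r+r\zeta$. For a series $F=\sum_{l\geq0}c_l\zeta^l$ let $\|F\|_n=\sum_ll^n|c_l|$, with $0^0=1$, and note that
\[
\|F_1F_2\|_n\leq2^n\left(\|F_1\|_n\|F_2\|_0+\|F_1\|_0\|F_2\|_n\right)\,.
\]
The functions used to choose $r$ have coefficients $O(2^{-l})$, and so satisfy $\|F\|_n\leq C^nn^n$ for $n\geq1$. For $i\geq1$, the function $(s/\rho)^i$ is the generating function in $\zeta$ of a binomial distribution on $\{0,\ldots,i\}$, so that $\|\sum_{i\geq1}\mu_j(i)s^i\|_n\leq m_n$. It follows that $\|Q\|_n\leq C^n(m_n+n^n)$ for $n\geq1$. If $Q\neq0$, this gives
\[
\|Q\|_n^{-1/(2n)}\geq c\min\{x_n,n^{-1}\}\,,\qquad\mbox{where }x_n=(m_n/m_0)^{-1/(2n)}\,.
\]
The $m_n/m_0$ are the moments of a probability distribution, so $x_n$ is non-increasing, and $\sum x_n=\infty$ by assumption. The minimum above is then not summable. Indeed, a non-increasing summable sequence is $o(n^{-1})$, so the minimum would otherwise equal $x_n$ for all large $n$.

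Now write $Q=\sum_lc_l\zeta^l$. Since all derivatives of $Q$ vanish at $\zeta=1$, we have $\sum_ll^nc_l=0$ for all $n\geq0$. The positive and negative parts of the real sequence $(c_l)$ thus define measures on $[0,\infty)$ with the same moments, which are at most $\|Q\|_n$. By Carleman's theorem these measures are equal, and so $Q=0$.
\end{proof}

We now take $W=Z$, so that $G(s)=se^{\lambda(G(s)-1)}$ and $\rho$ is as in (\ref{eq:mass}). Put $x=s/\rho$ and $T(x)=\lambda G(\rho x)$. Then
\begin{equation}\label{eq:T}
T=xe^{T-1}\,,\qquad T(x)=\sum_{i=1}^\infty p(i)x^i\,,\qquad p(i)=\frac{e^{-i}i^{i-1}}{i!}\,.
\end{equation}
The function $-T(x)$ is the principal branch of Lambert's function at $-x/e$, so $T$ is analytic on $\mathbb{C}\setminus[1,\infty)$ and $T(1)=1$; see \cite{corless96}. With $v=1-T$, equation (\ref{eq:T}) reads $z=1-(1-v)e^v=v^2/2+v^3/3+\cdots$. Hence $v$ is an analytic function of $\sqrt{z}$ near $z=0$, with
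\begin{equation}\label{eq:v}
v=\sqrt{2z}-\tfrac{2}{3}z+O(z^{3/2})\,.
\end{equation}
In particular (\ref{eq:sqrt}) holds, and $\lambda\widehat{G}(\rho x)$ is the root of $t=xe^{t-1}$ which is larger than 1.

\begin{lemma}\label{lem:indep}
The function $g(\tau)=\lambda\widehat{G}(\rho e^{-\tau})$ extends analytically to $\re\tau>0$, and its translates $g(\tau+2\pi\ii l)$, $l\in\mathbb{Z}$, are linearly independent.
\end{lemma}
\begin{proof}
For $\re\tau>0$, the map $t\mapsto1+\tau+\log t$, with the principal logarithm, is a contraction of the half-plane $\re t\geq1+\re\tau$ into itself. Its fixed point is analytic in $\tau$ and provides the extension. Thus
\[
g-1-\log g=\tau\qquad\mbox{and}\qquad g^\prime=1+\frac{1}{g-1}\,.
\]
As $\tau\downarrow0$ we have $g(\tau)\to1$, so that $g^\prime(\tau)\to\infty$. For $l\neq0$, the first equation keeps $g(\tau+2\pi\ii l)$ away from 1, so that $g^\prime(\tau+2\pi\ii l)$ stays bounded. Any non-trivial finite linear relation between the translates can be shifted so that $g(\tau)$ has a non-zero coefficient. Differentiating it and letting $\tau\downarrow0$ then gives a contradiction.
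\end{proof}

Suppose that a Stein operator for $Z$ satisfies Carleman's condition. By Lemma \ref{lem:transfer} and the identity theorem,
\begin{equation}\label{eq:strip}
\sum_{j=0}^d(-1)^jM_j(\rho e^{-\tau})g^{(j)}(\tau)=\lambda R(\rho e^{-\tau})
\end{equation}
throughout the strip $0<\re\tau<\log\rho$. The coefficients and the right-hand side have period $2\pi\ii$, so every translate $g(\tau+2\pi\ii l)$ is also a solution. The coefficients are analytic and not all identically zero, so the solutions span a space of dimension at most $d+1$. This contradicts Lemma \ref{lem:indep}, and gives the first assertion below.

\begin{theorem}\label{thm:lower}
Let $0<\lambda<1$. No Stein operator of the form (\ref{eq:op}) for $\mbox{Borel}(\lambda)$ satisfies Carleman's condition. In particular, every such operator has
\[
\limsup_{i\to\infty}\frac{e^{\delta\sqrt{i}}}{q(i)}\sum_{j=0}^d|\mu_j(i)|=\infty\qquad\mbox{for each }\delta>0\,.
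\]
\end{theorem}

For the second assertion, note that a finite upper limit would give $m_n(\mathcal{A})\leq1+C\sum_ii^ne^{-\delta\sqrt{i}}\leq C^nn^{2n}$ for $n\geq1$, and hence Carleman's condition.

\begin{remark}
\emph{Some restriction on the dependence of the coefficients on $k$ is needed for any result of this kind. The density approach gives the nearest-neighbour operator $\lambda e^{-\lambda}(1+1/k)^{k-1}f(k+1)-f(k)$, which is set aside in \cite{daly19} because its coefficient is hard to work with. Theorem \ref{thm:lower} gives the price of having polynomial coefficients instead. It does not limit the accuracy of Borel approximation in any particular application.}
\end{remark}

\section{Stein operators with lighter jumps}\label{sec:upper}

We show here that Carleman's condition is the exact boundary. Let $(w_n)_{n\geq0}$ be a positive, log-convex sequence with $w_0=1$; the moments of any positive random variable form such a sequence if they are finite. The relevant condition is
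\begin{equation}\label{eq:nq}
\sum_{n=1}^\infty w_n^{-1/(2n)}<\infty\,.
\end{equation}
By a $\Delta$-domain we mean a set $\{x\neq1:|x|<1+\delta,\ |\arg(1-x)|<\pi/2+\delta\}$ with $0<\delta<\pi/2$. We write $[x^i]F$ for the $i$th Taylor coefficient of $F$ at the origin. The next lemma uses the infinite product from the classical proof of the Denjoy--Carleman theorem; see Chapter 19 of \cite{rudin87}.

\begin{lemma}\label{lem:flat}
Under (\ref{eq:nq}), there is a function $H\not\equiv0$, analytic in the unit disc and with real coefficients, such that for each bounded analytic function $\Psi$ on a $\Delta$-domain there is a constant $C$ with
\begin{equation}\label{eq:class}
1+\sum_{i=0}^\infty i^n\left|[x^i](\Psi H)\right|\leq C^{n+1}w_n\,,\qquad n\geq0\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $t_n=(w_{n-1}/w_n)^{1/2}$. By log-convexity, $t_n$ is non-increasing and at most $w_n^{-1/(2n)}$, so it is summable. In particular $t_n\leq C/n$, and so $w_n\geq c^n(n!)^2$. Fix $t_0>6+2\sum_{n\geq1}t_n$, write $\sinc\xi=\xi^{-1}\sin\xi$, and let
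\[
\psi(\xi)=\cos(t_0\xi)\sinc^6(\xi)\prod_{n=1}^\infty\sinc^2(t_n\xi)\,.
\]
Then $\xi^{2n}|\psi(\xi)|\leq w_n\sinc^6(\xi)$ for all $n\geq0$. Also, $\psi$ is the characteristic function of the sum of a random sign times $t_0$ and independent centred uniform random variables. By the choice of $t_0$, the density of this sum vanishes near the origin. Fourier inversion thus gives $\int_\mathbb{R}\xi^{2n}\psi(\xi)\,d\xi=0$ for all $n\geq0$. Define
\[
H(x)=\int_\mathbb{R}e^{-\xi^2(1-x)}\psi(\xi)\,d\xi\,,\qquad\re x\leq1\,.
\]
Since $\psi$ is even and $\psi(0)=1$, uniqueness of Laplace transforms shows that $H\not\equiv0$. All derivatives of $H$ vanish at 1, and $|H^{(n+2)}|\leq Cw_n$.

For $|x|<1$ and $0\leq l\leq n+2$, Taylor's theorem at 1 and Cauchy's inequality on a disc of radius $c|1-x|$ give, respectively,
\[
|H^{(n+2-l)}(x)|\leq Cw_n\frac{|1-x|^l}{l!}\qquad\mbox{and}\qquad|\Psi^{(l)}(x)|\leq\frac{C^{l+1}l!}{|1-x|^l}\,.
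\]
By Leibniz's rule, $|(\Psi H)^{(n+2)}|\leq C^{n+1}w_n$ in the unit disc. Hence
\[
(i/2)^{n+2}\left|[x^i](\Psi H)\right|\leq C^{n+1}w_n\qquad\mbox{for }i\geq2n+4\,,
\]
which deals with these terms of (\ref{eq:class}). As $\Psi H$ is bounded, the rest of the left-hand side is at most $C(2n+4)^{n+1}\leq C^{n+1}w_n$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $0<\lambda<1$, and let $(w_n)$ be positive and log-convex with $w_0=1$. There is a Stein operator $\mathcal{A}$ of the form (\ref{eq:op}) for $\mbox{Borel}(\lambda)$ with
\begin{equation}\label{eq:moments}
m_n(\mathcal{A})\leq C^{n+1}w_n\qquad\mbox{for some $C$ and all }n\geq0
\end{equation}
if and only if (\ref{eq:nq}) holds. For $\beta>0$, there is one satisfying (\ref{eq:beta}) if and only if $\beta<1/2$.

When such an operator exists, it may be chosen, for any $\varepsilon>0$, to have degree one, no downward jumps, and the form $\mathcal{A}_0\mathcal{B}$, where $\mathcal{B}$ is invertible on the bounded functions on $\mathbb{N}$ and $\|\mathcal{B}^{-1}\|\leq1+\varepsilon$ for the supremum norm.
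\end{theorem}
\begin{proof}
Both necessity statements follow from Theorem \ref{thm:lower}. Assume (\ref{eq:nq}), and take $H$ from Lemma \ref{lem:flat}. The operator $\mathcal{A}_0$ has $M_0=-1$ and $M_1=1-\lambda G$, and its Stein identity is the equation $(1-\lambda G)\theta G=G$. If $\mathcal{B}f(k)=\sum_{i\geq0}\eta_if(k+i)$ and $\eta(s)=\sum_{i\geq0}\eta_is^i$, with $(\eta_i)$ non-zero and absolutely summable, then $\mathcal{A}_0\mathcal{B}$ is a Stein operator with
\[
M_0=-\eta\qquad\mbox{and}\qquad M_1=(1-\lambda G)\eta\,.
\]
With $\eta(s)=H(s/\rho)$, Lemma \ref{lem:flat} applied to $\Psi=1$ and $\Psi=1-T$ gives (\ref{eq:moments}).

We next adjust $\eta$. The bound (\ref{eq:moments}) is preserved when $M_0$ and $M_1$ are multiplied by a fixed polynomial. It is also preserved when they are divided by $s-s_0$, where $|s_0|\leq1$ and $\eta(s_0)=0$. Indeed, the $i$th coefficient of $M_j/(s-s_0)$ has modulus at most $\sum_{l>i}|\mu_j(l)|$, and $\sum_{i<l}i^n\rho^i\leq l^n\rho^l/(\rho-1)$. We may therefore divide out the finitely many zeros of $\eta$ in the closed unit disc, keeping its coefficients real. After this, $1/\eta$ has absolutely summable coefficients. Multiplying $\eta$ by a sufficiently long Taylor polynomial of $1/\eta$, we arrange that $|\eta_0-1|+\sum_{i\geq1}|\eta_i|\leq\varepsilon/(1+\varepsilon)$. The Neumann series then gives $\|\mathcal{B}^{-1}\|\leq1+\varepsilon$.

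Finally, if $\beta<\beta^\prime<1/2$, then $w_n=(n!)^{1/\beta^\prime}$ satisfies (\ref{eq:nq}), and (\ref{eq:moments}) gives $\rho^i|\mu_j(i)|\leq C(Cn^{1/\beta^\prime}/i)^n$ for all $i,n\geq1$. For large $i$ we choose $n=\lfloor(i/(eC))^{\beta^\prime}\rfloor$, which makes the right-hand side at most $Ce^{-n}$. By (\ref{eq:mass}), this implies (\ref{eq:beta}).
\end{proof}

\begin{remark}
\emph{For bounded $h$, Daly and Shneer \cite{daly19} construct a bounded solution $f_h$ of $(1-\lambda)\mathcal{A}_0f=h-\mathbb{E}[h(Z)]$. The function $\mathcal{B}^{-1}f_h$ solves the corresponding equation for $\mathcal{A}_0\mathcal{B}$. The lighter operators thus still characterize the Borel distribution among distributions on $\mathbb{N}$ with finite mean, and any uniform bound on $f_h$ carries over with the loss of a factor $1+\varepsilon$.}
\end{remark}

\section{Markov chains with a Borel stationary distribution}\label{sec:markov}

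The kernels of Section \ref{sec:upper} are signed. We now ask what can be achieved by the generator of a Markov chain.

Consider an irreducible continuous-time chain on $\mathbb{N}$ which jumps from $k$ to $k+i$ at rate $r(k,i)$, for $i\neq0$. The total rate out of each state is finite, and $r(k,i)=0$ when $k+i\leq0$. We say that the chain has \emph{rates of degree at most $d$} if, for each $i$, the function $r(\cdot,i)$ agrees on $\mathbb{N}$ with a polynomial of degree at most $d$. The coefficients of this polynomial are fixed linear combinations of $r(1,i),\ldots,r(d+1,i)$. They are therefore summable over $i$, and the generator has the form (\ref{eq:op}).

If $q$ is stationary for the chain, the balance equations show that the generator is a Stein operator for $Z$. Conversely, if $q$ solves the balance equations then the jump chain has a finite invariant measure, since the total rate is polynomial in $k$. The chain then does not explode, and $q$ is stationary. When all downward jumps have size one, the balance equations are equivalent to
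\begin{equation}\label{eq:cut}
q(n)r(n,-1)=\sum_{i=1}^{n-1}q(n-i)\sum_{l\geq i}r(n-i,l)\,,\qquad n\geq1\,.
\end{equation}
For example, the Stein identity for $\mathcal{A}_0$ is (\ref{eq:cut}) with
\begin{equation}\label{eq:dschain}
r(k,-1)=k-1\qquad\mbox{and}\qquad r(k,i)=\lambda k\left(q(i)-q(i+1)\right)\,,\quad i\geq1\,.
\end{equation}
These rates are non-negative, since $ip(i)=e^{-i}i^i/i!$ is decreasing, and hence so are $p(i)$ and $q(i)$. For the chain (\ref{eq:dschain}), the tail $\sum_{i>n}\rho^ir(2,i)$ has order $n^{-1/2}$. No chain with affine rates does better.

\begin{lemma}\label{lem:affine}
If a chain with rates of degree at most one has stationary distribution $\mbox{Borel}(\lambda)$, then $\sum_{i>n}\rho^ir(2,i)\geq cn^{-1/2}$ for some $c>0$ and all $n\geq1$.
\end{lemma}
\begin{proof}
We may assume that $\sum_{i\geq1}\rho^ir(2,i)<\infty$. Write $r(k,i)=\sigma_0(i)+(k-1)\sigma_1(i)$, where necessarily $\sigma_0,\sigma_1\geq0$. For $i\leq-2$ this vanishes at $k=1$ and $k=2$, and so identically. Similarly, $\sigma_0(-1)=0$. For $i\geq1$ let $\bar\sigma_j(i)=\sum_{l\geq i}\sigma_j(l)$, and let $\Sigma_j(s)=\sum_{i\geq1}\bar\sigma_j(i)s^i$. We have
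\begin{equation}\label{eq:tails}
\sum_{i>n}\rho^i\bar\sigma_j(i)\leq\frac{\rho}{\rho-1}\sum_{i>n}\rho^ir(2,i)\,,\qquad n\geq0\,,
\end{equation}
so that $\Sigma_j(\rho)<\infty$. Also $\Sigma_0(\rho)>0$, because the chain can leave state 1.

Taking generating functions in (\ref{eq:cut}) gives $(\sigma_1(-1)-\Sigma_1)(\theta G-G)=\Sigma_0G$, that is,
\[
\sigma_1(-1)-\Sigma_1(\rho x)=\Sigma_0(\rho x)\frac{1-T(x)}{T(x)}\,.
\]
Letting $x\uparrow1$ shows that $\sigma_1(-1)=\Sigma_1(\rho)$, and then, by (\ref{eq:v}), that
\[
\sum_{n=0}^\infty x^n\sum_{i>n}\rho^i\bar\sigma_1(i)=\frac{\Sigma_1(\rho)-\Sigma_1(\rho x)}{1-x}\sim\frac{\sqrt{2}\,\Sigma_0(\rho)}{\sqrt{1-x}}\,.
\]
The coefficients on the left are monotone. By Karamata's Tauberian theorem (Section XIII.5 of \cite{feller71}) they are asymptotic to a positive multiple of $n^{-1/2}$, and (\ref{eq:tails}) completes the proof.
\end{proof}

Quadratic rates behave differently. To construct them we need two coefficient estimates. Fix $\beta^\prime\in(0,1/2)$, let $\gamma=\beta^\prime/(1-\beta^\prime)<1$, and choose angles
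\[
\pi/2<\alpha<\alpha^\prime<\min\{\pi,\pi/(2\gamma)\}\,.
\]
As before $z=1-x$, and we regard functions of $x$ also as functions of $z$. For $L\geq1$ define
\[
D=\{x\neq1:|x|\leq2,\ |\arg z|\leq\alpha\}\qquad\mbox{and}\qquad H_L=\exp\{-(Lz)^{-\gamma}\}\,.
\]
On $D$ we have $|H_L|\leq\exp\{-c_0|Lz|^{-\gamma}\}$, where $c_0=\cos(\gamma\alpha)>0$.

\begin{lemma}\label{lem:contour}
There is a constant $\kappa>0$ such that the following hold for each function $F$ analytic on an open set containing $D$.
\begin{enumerate}
\item[(i)] If $F$ is bounded on $D$, then $|[x^i](FH_L)|\leq Ci^{-1}\exp\{-2\kappa(i/L)^{\beta^\prime}\}$ for all $i,L\geq1$, with $C$ independent of $i$ and $L$.
\item[(ii)] If $F=F_0+O(|H_1|^{1/2})$ as $x\to1$ in $D$, where $F_0$ is analytic at $x=1$, then $|[x^i]F|\leq C\exp\{-2\kappa i^{\beta^\prime}\}$ for all $i\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Cauchy's formula on the boundary of $D$. On the two segments $x=1-te^{\pm\ii\alpha}$ we have $t\leq3$ and $|x|\geq1+t|\cos\alpha|\geq e^{c_1t}$, for some $c_1>0$. Since $\max\{it,(Lt)^{-\gamma}\}\geq(i/L)^{\beta^\prime}$,
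\[
\int_0^3\exp\left\{-c_1it-\tfrac{1}{2}c_0(Lt)^{-\gamma}\right\}dt\leq\frac{2}{c_1i}\exp\{-2\kappa(i/L)^{\beta^\prime}\}\,,
\]
where $\kappa=\min\{c_0,c_1,1\}/4$. The circular arc contributes $O(2^{-i})=O(i^{-1}e^{-i/2})$. This proves (i).

For (ii), fix a small $\delta>0$. The part of the contour with $|z|\geq\delta$ contributes $O(e^{-ci})$. On the remaining part, the estimate above with $L=1$ applies to $F-F_0$. The integral involving $F_0$ may be moved to the arc of $|z|=\delta$ lying outside $D$, where it too is $O(e^{-ci})$.
\end{proof}

\begin{theorem}\label{thm:markov}
Let $0<\lambda<1$ and $\beta>0$, and let $d\geq0$ be an integer. There is an irreducible chain on $\mathbb{N}$ with rates of degree at most $d$, with stationary distribution $\mbox{Borel}(\lambda)$, and with
\[
r(k,i)\leq Ck^dq(i)e^{-i^\beta}\qquad\mbox{for some $C$ and all }k,i\geq1\,,
\]
if and only if $d\geq2$ and $\beta<1/2$.
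\end{theorem}
\begin{proof}
Necessity follows from Lemma \ref{lem:affine} and Theorem \ref{thm:lower}. For sufficiency we take $d=2$ and $\beta<\beta^\prime<1/2$.

Recall that $v=1-T$, which has no zeros in $\mathbb{C}\setminus[1,\infty)$ by (\ref{eq:T}). We have $\theta T=T/v$ and $\theta^2T=T/v^3$. Hence, if $E_0,E_1,E_2$ are real power series in $x$ with
\begin{equation}\label{eq:E}
E_0+\frac{E_1}{v}+\frac{E_2}{v^3}=0\,,
\end{equation}
then the kernels $\mu_j(i)=\rho^{-i}[x^i]E_j$ satisfy (\ref{eq:ode}) with $R=0$. One solution of (\ref{eq:E}) is
\begin{equation}\label{eq:heavy}
(E_0,E_1,E_2)=\left(\frac{2}{3v},\ \frac{1}{v}-\frac{2}{3},\ -v\right).
\end{equation}
Since $1/v=1+\theta T$, its $i$th coefficients, for $i\geq1$, are $\frac{2}{3}ip(i)$, $ip(i)$ and $p(i)$. These are positive and decreasing, but decay slowly. We will find a second solution with rapidly decaying coefficients, and use it to cut off the tails of (\ref{eq:heavy}) without losing positivity.

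\emph{Step 1: a solution with light tails.} Near $z=0$, the function $1/v$ is meromorphic in $\sqrt{z}$. Let $y_+$ and $y_-$ be its values at $\sqrt{z}$ and $-\sqrt{z}$, so that $y_\pm=\pm(2z)^{-1/2}+\frac{1}{3}+O(z^{1/2})$ by (\ref{eq:v}). The functions
\[
a_0=-zy_+y_-(y_++y_-)\qquad\mbox{and}\qquad a_1=z(y_+^2+y_+y_-+y_-^2)
\]
are even in $\sqrt{z}$, with limits $a_0(0)=1/3$ and $a_1(0)=1/2$ at $z=0$. They are therefore analytic in $z$ on some disc $|z|<2\delta$. Expanding the products shows that $a_0+a_1/v=z/v^3$.

These functions are only defined locally. To obtain global ones, let $\Gamma$ be the arc $\{|\zeta|=\delta,\ |\arg\zeta|\leq\alpha^\prime\}$, oriented anticlockwise, and put
\[
A_1=a_1\mathbf{1}_{\{|z|<\delta\}}-\frac{H_1}{2\pi\ii}\int_\Gamma\frac{a_1(\zeta)\exp\{\zeta^{-\gamma}\}}{\zeta-z}\,d\zeta\,,\qquad A_0=\frac{z}{v^3}-\frac{A_1}{v}\,.
\]
The jump of the Cauchy integral across $\Gamma$ cancels that of the first term of $A_1$. So $A_1$ and $A_0$ extend analytically to the sector $|\arg z|<\alpha^\prime$, and by symmetry they are real for $z>0$. The integral is bounded near $z=0$, so that $A_1-a_1=O(|H_1|)$ and $A_0-a_0=(a_1-A_1)/v=O(|H_1|^{1/2})$ as $x\to1$ in $D$. By Lemma \ref{lem:contour}(ii), and then by letting $x\uparrow1$,
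\begin{equation}\label{eq:A}
|[x^l]A_j|\leq Ce^{-2\kappa l^{\beta^\prime}}\qquad\mbox{and}\qquad\sum_{l=0}^\infty[x^l]A_j=a_j(0)>0\,,\qquad j=0,1\,.
\end{equation}
By construction, $(A_0,A_1,-z)$ solves (\ref{eq:E}).

\emph{Step 2: cutting off the tails.} Let $B=v/z$. Its coefficients $b(i)=\sum_{l>i}p(l)$ are decreasing and convex, and asymptotic to a positive multiple of $i^{-1/2}$. Let $F=2/(3v)-A_0B$. By (\ref{eq:v}) and the value $a_0(0)=1/3$, the terms of order $z^{-1/2}$ cancel, and so $F$ is bounded on $D$. Define
\[
b_L(i)=b(i)\exp\{-\kappa(i/L)^{\beta^\prime}\}\,,\qquad B_L=\sum_{i=0}^\infty b_L(i)x^i\,,
\]
and
\[
(E_0^L,E_1^L,E_2^L)=B_L\cdot(A_0,A_1,-z)+FH_L\cdot(1,-v,0)\,.
\]
Both triples on the right solve (\ref{eq:E}), and hence so does this one. Write $e_j^L(i)=[x^i]E_j^L$. As $L\to\infty$, we have $B_L\to B$ and $H_L\to1$ locally uniformly in the unit disc. Hence $E_0^L\to2/(3v)$ and $E_2^L\to-v$, and (\ref{eq:E}) then gives $E_1^L\to1/v-2/3$. So, for fixed $i$, the $e_j^L(i)$ converge to the coefficients of (\ref{eq:heavy}).

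\emph{Step 3: positivity.} We claim that, if $L$ is large enough,
\begin{equation}\label{eq:pos}
0<e_j^L(i+1)<\rho\,e_j^L(i)\qquad\mbox{for all }i\geq1\mbox{ and }j=0,1,2\,.
\end{equation}
The sequence $b_L$ is a product of positive, decreasing, convex sequences, and so is decreasing and convex. Since $e_2^L(i)=b_L(i-1)-b_L(i)$, this gives (\ref{eq:pos}) for $j=2$ and every $L$.

For $0\leq l\leq i$ and $L\geq1$,
\begin{equation}\label{eq:ratio}
1\leq\frac{b_L(i-l)}{b_L(i)}\leq\frac{b(i-l)}{b(i)}\exp\left\{\kappa\left(i^{\beta^\prime}-(i-l)^{\beta^\prime}\right)\right\}\leq C(1+l)^{1/2}e^{\kappa l^{\beta^\prime}}\,.
\end{equation}
The third expression does not depend on $L$, and tends to 1 as $i\to\infty$ with $l$ fixed. By (\ref{eq:A}) and dominated convergence, $[x^i](A_jB_L)/b_L(i)\to a_j(0)$ uniformly in $L$, for $j=0,1$. By Lemma \ref{lem:contour}(i), the $i$th coefficients of $FH_L$ and $vFH_L$ have modulus at most $Ci^{-1/2}b_L(i)$, with $C$ independent of $L$. Therefore
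\begin{equation}\label{eq:unif}
\lim_{i\to\infty}\,\sup_{L\geq1}\left|\frac{e_j^L(i)}{b_L(i)}-a_j(0)\right|=0\,,\qquad j=0,1\,.
\end{equation}
Since $b_L$ is decreasing and $\rho>1$, there is an $i_0$ such that (\ref{eq:pos}) holds for all $i\geq i_0$ and all $L$. For the finitely many $i<i_0$ it holds when $L$ is large, by the convergence in Step 2. This proves the claim.

\emph{Step 4: the chain.} Fix such an $L$, let $\mu_j(i)=\rho^{-i}e_j^L(i)$, and set
\[
r(k,-1)=-\sum_{j=0}^2k^j\mu_j(0)\qquad\mbox{and}\qquad r(k,i)=\sum_{j=0}^2k^j\left(\mu_j(i)-\mu_j(i+1)\right)\,,\quad i\geq1\,,
\]
with no other jumps. The upward rates are positive by (\ref{eq:pos}). The coefficient of $s^n$ in (\ref{eq:ode}), with $R=0$, gives exactly (\ref{eq:cut}). This in turn shows that $r(1,-1)=0$ and that $r(n,-1)>0$ for $n\geq2$. We thus have an irreducible chain on $\mathbb{N}$ with stationary distribution $q$. Finally, (\ref{eq:ratio}) and (\ref{eq:unif}) give $r(k,i)\leq Ck^2\rho^{-i}b_L(i)$, which is at most $Ck^2q(i)e^{-i^\beta}$ because $\beta<\beta^\prime$.
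\end{proof}

\section{Stein operators for the busy period of an M/G/1 queue}\label{sec:q}

Let $N$ count the customers served in a busy period of an M/G/1 queue with arrival rate $\lambda\in(0,1)$ and service time $S$, where $\mathbb{E}S=1$. Its probability generating function satisfies
\[
G(s)=s\phi(G(s))\,,\qquad\mbox{where }\phi(u)=\mathbb{E}[e^{\lambda S(u-1)}]\,.
\]
We assume either that $\mathbb{E}[e^{tS}]<\infty$ for all $t$, as is the case for every bounded service time, or that $S$ has a gamma distribution with shape $a>0$. The radius of convergence $u_*$ of $\phi$ is then $\infty$ or $1+a/\lambda$, respectively.

In both cases, the function $K(u)=\log\phi(u)-\log u$ has $K^{\prime\prime}>0$ on $(0,u_*)$ and tends to infinity at both ends of this interval. Since $K(1)=0$ and $K^\prime(1)=\lambda-1<0$, its minimum is attained at a point $u_c>1$, and equals $-\log\rho$ for some $\rho>1$.

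All Taylor coefficients of $\phi$ are positive, so the singular inversion theorem applies (Theorem VI.6 of \cite{flajolet09} and its proof). It shows that $G$ has radius of convergence $\rho$ and satisfies (\ref{eq:sqrt}) with $G(\rho)=u_c$, that $G(\rho x)$ extends analytically to a $\Delta$-domain, and that $\mathbb{P}(N=i)$ has order $\rho^{-i}i^{-3/2}$. The second branch $\widehat{G}(s)$ is the root of $K(u)=-\log s$ in $(u_c,u_*)$, and is real analytic on $(0,\rho)$. In this section $m_n(\mathcal{A})$ is defined using this $\rho$, and $q(i)$ stands for $\mathbb{P}(N=i)$.

\begin{theorem}\label{thm:queue}
Let $0<\lambda<1$, and let $(w_n)$ be positive and log-convex with $w_0=1$. Suppose that either
\begin{enumerate}
\item[(i)] $\mathbb{E}[e^{tS}]<\infty$ for all $t$, and only operators with bounded downward jumps are allowed, that is, $\mu_j(i)=0$ for all $j$ and all sufficiently negative $i$; or
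\item[(ii)] $S$ has a gamma distribution with irrational shape.
\end{enumerate}
Then $N$ has a Stein operator of the form (\ref{eq:op}) satisfying (\ref{eq:moments}) if and only if (\ref{eq:nq}) holds. For $\beta>0$, it has one satisfying (\ref{eq:beta}) if and only if $\beta<1/2$.
\end{theorem}
\begin{proof}
Differentiating $G=s\phi(G)$ gives $(1-s\phi^\prime(G))\theta G=G$. Since $|G|\leq u_c<u_*$ for $|s|\leq\rho$, the factor $1-s\phi^\prime(G)$ is a bounded analytic function of $x=s/\rho$ on a sufficiently small $\Delta$-domain. So we may take $M_0=-H(s/\rho)$ and $M_1=(1-s\phi^\prime(G))H(s/\rho)$, with $H$ from Lemma \ref{lem:flat}. Both existence statements then follow as in Theorem \ref{thm:sharp}.

It remains to show that no allowed Stein operator satisfies Carleman's condition. Suppose that one does, so that (\ref{eq:ode2}) holds by Lemma \ref{lem:transfer}. Let $g(\tau)=\widehat{G}(\rho e^{-\tau})$ for $\tau>0$, so that $K(g(\tau))=\tau-\log\rho$.

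\emph{Case (i).} We adapt the argument of \cite{flajolet05}, where Lambert's function is shown to grow in a way that no holonomic function can. Let $b\in[1,\infty]$ be the essential supremum of $S$, and let $\ell=1/(\lambda b)$, with $\ell=0$ if $b=\infty$. As $u\to\infty$ we have $K^\prime(u)\to\lambda b$, and so $g(\tau)\to\infty$ and $g^\prime(\tau)\to\ell$ as $\tau\to\infty$. If $b<\infty$, the bound $K(u)\leq\lambda bu-\log u$ for $u\geq1$ gives $g(\tau)-\ell\tau\geq\ell\log(g(\tau)/\rho)$. Whether or not $b$ is finite, we conclude that
\begin{equation}\label{eq:growth}
g(\tau)-\ell\tau\to\infty\qquad\mbox{and}\qquad g(\tau)-\ell\tau=o(\tau)\qquad\mbox{as }\tau\to\infty\,.
\end{equation}

Since the downward jumps are bounded, each $M_j$ is analytic for $0<|s|<\rho$ with at most a pole at the origin, and $R$ is a Laurent polynomial. Thus (\ref{eq:ode2}) holds on all of $(0,\rho)$. Apply to it a non-constant polynomial in $\theta$ which annihilates $R$, and multiply by a suitable power of $s$. This yields an equation
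\begin{equation}\label{eq:hom}
\sum_{j=0}^{d^\prime}\widetilde{M}_j(e^{-\tau})g^{(j)}(\tau)=0\,,
\end{equation}
where $d^\prime\geq1$, $\widetilde{M}_{d^\prime}\not\equiv0$, and the $\widetilde{M}_j$ are analytic at the origin and do not all vanish there.

The leading coefficient in (\ref{eq:hom}) has no zeros in some half-plane $\re\tau>\tau_0$, where we take $\tau_0>\log\rho$. So $g$ extends analytically to this half-plane, and satisfies $\rho\phi(g)=e^\tau g$ there because $\phi$ is entire. If $\re u=1$ then $|\phi(u)|\leq1\leq|u|$, so $\re g$ never equals 1. By connectedness, $\re g>1$ throughout. Carath\'eodory's coefficient inequality for functions with positive real part now gives $|g^{(j)}(\tau)|\leq2j!\,g(\tau)=O(\tau)$ for real $\tau\geq\tau_0+1$. Hence
\[
\sum_{j=0}^{d^\prime}\widetilde{M}_j(0)g^{(j)}(\tau)=O(\tau e^{-\tau})\,.
\]
The operator on the left is non-zero and has constant coefficients. Choose $\delta\in(0,1)$ such that $-\delta$ is not the real part of one of its characteristic roots. Inverting its first-order factors one at a time gives a particular solution of order $O(e^{-\delta\tau})$. Therefore $g(\tau)-\ell\tau=Y(\tau)+o(1)$, where $Y$ is a finite linear combination of functions $\tau^le^{\omega\tau}$ with $l\in\{0,1,\ldots\}$ and $\omega\in\mathbb{C}$.

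A non-zero trigonometric sum does not tend to zero. Considering the fastest-growing terms of $Y$, we see that $Y=o(\tau)$ forces $Y$ to be bounded as $\tau\to\infty$. This contradicts (\ref{eq:growth}).

\emph{Case (ii).} Here $\phi(u)$ is a constant multiple of $y^{-a}$, where $y=1-u/u_*$. The equation $u=s\phi(u)$ thus becomes $y=t(1-y)^{-1/a}$, where $t$ is a constant multiple of $s^{1/a}$, and $\widehat{G}$ corresponds to its smaller root $y$. By Lagrange inversion this root is a power series in $t$ with positive coefficients, and by the singular inversion theorem the series converges for $s<\rho$. So
\[
g(\tau)=u_*-\sum_{n=1}^\infty c_ne^{-n\tau/a}\,,\qquad c_n>0\,,
\]
and this extends $g$ to $\re\tau>0$. The argument following (\ref{eq:strip}) gives a non-trivial finite relation $\sum_l\nu_lg(\tau+2\pi\ii l)=0$. Comparing coefficients, we get $\sum_l\nu_le^{-2\pi\ii nl/a}=0$ for every $n\geq1$. As $a$ is irrational, the non-zero Laurent polynomial $\sum_l\nu_lX^l$ then has infinitely many roots, which is impossible.
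\end{proof}

\begin{remark}
\emph{Irrationality is needed in (ii). If the shape is rational, as for the M/M/1 queue, then $G$ is algebraic. It therefore solves a linear differential equation with polynomial coefficients (Theorem 6.4.6 of \cite{stanley99}), and by (\ref{eq:ode}) $N$ has a Stein operator with finitely supported kernels. The same example shows that in (i) it would not be enough to have $\mathbb{E}[e^{tS}]<\infty$ for some $t>0$. We do not know whether the restriction on downward jumps in (i) can be removed in general. By Theorem \ref{thm:lower}, it can be when $S$ is constant.}
\end{remark}

\end{document}
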